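\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\m}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\s}{\mathrm{s}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Network-Independent Load and Renewable-Following Control Under Voltage and Angle Limits:\\ The Critical Line $X/R$ Ratio Is $2\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A load and renewable-following controller is most useful when its gain need not be recomputed as the grid changes. This paper determines when operating limits can guarantee such a gain for the nonlinear differential algebraic equation (NDAE) model with fourth-order generators, lossy lines and constant-power injections. Active injections may have either sign, and net reactive demand is nonnegative. Let the lines have arbitrary, unrelated ratios $R/X\le\rho$. For each $\rho<1/\sqrt8$ we obtain limits on bus voltages and line angles that depend only on $\rho$. Within these limits, and under local conditions on machines and shunts, the NDAE has index one on every network. A decentralized gain, given in closed form by machine data, then makes every equilibrium within the limits exponentially stable. Under constant demand it restores nominal frequency along every trajectory that respects the limits. For $X/R\ge5$ the limits can be $\pm5\%$ and $20^\circ$. The constant $1/\sqrt8$ is exact. For $\rho\ge1/\sqrt8$, arbitrarily tight limits contain a singular point of some network, and no fixed linear controller without direct feedthrough of algebraic variables stabilizes all operating points near it. Close to the critical ratio, the widest usable voltage band has order $\sqrt{1-8\rho^2}$. Actuator limits are not modeled.
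\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ind} and solar generation move a power network between operating points faster than its controllers can be redesigned. The task of \emph{load and renewable-following control} (LRFC) is to restore frequency and power balance after such unknown changes. Nugroho and Taha \cite{NT} proposed to do this with one state feedback gain, computed once from the nonlinear differential algebraic equation (NDAE) model. Their design uses neither an operating point nor the line admittances. In simulations it worked on four test networks, and it turned out to be decentralized, with four nonzero entries per machine. Their analysis assumes that the NDAE has index one and that its nonlinearities obey a quadratic bound with known matrices. The bounding matrices were picked by hand, and the sparsity pattern was left unexplained.

This raises a basic question. \emph{Can a gain that knows nothing about the network be guaranteed to work on every network that is operated within voltage and angle limits?} The difficulty lies in the algebraic equations. With constant-power injections they become singular on the impasse surface, and their sensitivity is unbounded near it \cite{VSZ}. No gain changes that surface, so the limits must keep every network away from it by a uniform margin.

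Existing approaches do not settle the question. Robust decentralized designs \cite{WHG,SSZ} dominate the interconnection by local feedback, but they use reduced models with no algebraic constraints. Energy functions retain the constraints in lossless networks \cite{TAV}, but have no general counterpart with losses \cite{Chiang}. Passivity gives local conditions, and rotor angle and transient voltage feedback can enforce them \cite{YLWS}. The equilibrium-free certificates of \cite{YPRGL,YYL} are the closest to our goal. They admit lossy networks, but assume algebraic nonsingularity. In addition, \cite{YPRGL} requires a network-level matrix inequality, and an uncompensated constant-power load fails the static-bus condition of \cite{YYL}. The rotor angle feedback result in \cite{Jiang} requires monotone loads, and the line-by-line test in \cite{WCGPM} is a small-signal result for lossless inverter networks.

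On the static side, power flow convexity and monotonicity domains are known \cite{DLC,DCL}, as is a closed-form collapse margin for decoupled reactive flows \cite{SDB}. These depend on the admittances of the given network.

We show that the answer is decided by one number, the bound on the lines' $R/X$ ratios. Throughout, net reactive demand is nonnegative, and machines and shunts satisfy local conditions stated below. The contributions are as follows.
\begin{itemize}
\item If all lines have $R/X\le\rho<1/\sqrt8$, there are voltage and angle limits, depending only on $\rho$, within which index one and a quadratic bound hold on every network. The ratios may differ between lines and active injections may have either sign. For $\rho=1/5$, limits of $\pm5\%$ and $20^\circ$ suffice.
\item We give a closed-form gain with the sparsity pattern observed in \cite{NT}. It stabilizes all equilibria within the limits, at a rate independent of the network. If a static solvability condition holds over a set of demands, it also keeps the system within the limits for all piecewise continuous demand signals in that set.
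\item For $\rho\ge1/\sqrt8$ we show that no limits suffice. This remains true for centralized dynamic linear controllers without direct feedthrough of algebraic variables. For $\rho>1/\sqrt8$ the failure occurs with all voltage magnitudes equal.
\end{itemize}

The main step is an inequality for a single line, obtained by integrating along the line. It uses a voltage-dependent quadratic multiplier, in the spirit of the Riccati method for second variations \cite{GF}. The passage from that inequality to a gain follows the small-gain reasoning of \cite{SSZ} and the differential viewpoint of \cite{LS,YPRGL}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:design} states the results. Section~\ref{sec:cases} works through examples, and Section~\ref{sec:summary} concludes. Proofs are in the appendices.

\noindent\textbf{Notation.} The imaginary unit is $\jj$, and $z^*$ is the conjugate of $z$. The symbol $|\cdot|$ is the modulus or Euclidean norm, and $\dd$ denotes a first variation. Complex powers are written in the order $s=Q+\jj P$. We put $\rho_0:=1/\sqrt8$.

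\section{Description of the Network Model}\label{sec:model}
Consider a connected network with bus set $\mc N$ and a nonempty set $\mc G$ of generator buses. Bus $i$ has voltage $v_ie^{\jj\theta_i}$. As in \cite{NT,SPC}, generator $i\in\mc G$ obeys
\begin{subequations}\label{eq:gen}
\begin{align}
\dot\delta_i&=\omega_i-\omega_0,\\
M_i\dot\omega_i&=T_{\mathrm Mi}-P_{\mathrm Gi}-D_i(\omega_i-\omega_0),\\
T'_{\mathrm{d0}i}\dot E'_i&=-E'_i-(x_{\mathrm di}-x'_{\mathrm di})I_{\mathrm di}+E_{\mathrm{fd}i},\\
T_{\mathrm{CH}i}\dot T_{\mathrm Mi}&=-T_{\mathrm Mi}-(\omega_i-\omega_0)/R_{\mathrm Di}+T_{\mathrm ri}.
\end{align}
\end{subequations}
The states are rotor angle, speed, transient voltage and mechanical torque. The inputs are the field voltage $E_{\mathrm{fd}i}$ and the governor reference $T_{\mathrm ri}$. All constants are positive, except that $D_i$ may vanish, and $x_{\mathrm di}>x'_{\mathrm di}$. With $\sigma_i:=\delta_i-\theta_i$, the stator equations are
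\begin{equation}\label{eq:stator}
\begin{aligned}
I_{\mathrm di}&=(E'_i-v_i\cos\sigma_i)/x'_{\mathrm di},\qquad I_{\mathrm qi}=v_i\sin\sigma_i/x_{\mathrm qi},\\
s_{\mathrm Gi}&=Q_{\mathrm Gi}+\jj P_{\mathrm Gi}=v_ie^{\jj\sigma_i}(I_{\mathrm di}+\jj I_{\mathrm qi}).
\end{aligned}
\end{equation}
We set $s_{\mathrm Gi}=0$ for $i\notin\mc G$. Let $s_{\mathrm Di}=Q_{\mathrm Di}+\jj P_{\mathrm Di}$ be load minus renewable generation, and let $\m Y=\m G+\jj\m B$ be the admittance matrix. Power balance reads
\begin{equation}\label{eq:pf}
s_{\mathrm Gi}-s_{\mathrm Di}=\jj\,v_ie^{-\jj\theta_i}\sum_{l\in\mc N}Y_{il}v_le^{\jj\theta_l},\qquad i\in\mc N.
\end{equation}

Equations \eqref{eq:gen}--\eqref{eq:pf} form the NDAE. Its dynamic state is $\m x_d$, its algebraic state is $\m x_a=(\ln\m v,\m\theta)$, its input is $\m u$, and its demand vector is $\m q=(s_{\mathrm Di})$. It has \emph{index one} at a solution if the Jacobian of \eqref{eq:pf} with respect to $\m x_a$ is nonsingular there.

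\begin{assumption}\label{as:net}
The matrix $\m Y$ is symmetric. Every line has $B_{il}>0$, and its $R/X$ ratio $\varrho_{il}:=-G_{il}/B_{il}$ lies in $[0,\rho]$. Every bus has $Q_{\mathrm Di}\ge0$. There is a positive vector $\m w$ for which $y_i:=\jj(\m Y\m w)_i/w_i$ satisfies $|\im y_i|\le\re y_i$ at all $i\notin\mc G$.
\end{assumption}

Without shunts and taps, one takes $\m w=\m1$ and $y_i=0$. Otherwise the last condition is a set of linear inequalities in $\m w$, and $\m w$ plays the role of the open-circuit profile in \cite{SDB}. Nothing is assumed about $P_{\mathrm Di}$, the topology, or the sizes of the line admittances.

Put $r_i:=v_i/w_i$, $V_i:=r_ie^{\jj\theta_i}$ and $b_{il}:=w_iw_lB_{il}$. Then \eqref{eq:pf} becomes
\begin{equation}\label{eq:F}
\begin{aligned}
F_i&:=\sum_{l\sim i}s_{il}+y_iv_i^2+s_{\mathrm Di}-s_{\mathrm Gi}=0,\\
s_{il}&:=b_{il}(1+\jj\varrho_{il})V_i^*(V_i-V_l),
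\end{aligned}
\end{equation}
where the sum runs over the neighbors of $i$.

\section{Network-Independent State Feedback Design}\label{sec:design}
\subsection{Control Law and Operating Limits}
Let the superscript $\s$ mark the scheduled equilibrium, computed from a demand forecast. We use the law
\begin{subequations}\label{eq:law}
\begin{align}
E_{\mathrm{fd}i}&=E^\s_{\mathrm{fd}i}-k_{Ei}(E'_i-E_i'^{\s}),\\
T_{\mathrm ri}&=T^\s_{\mathrm ri}-k_{\delta i}(\delta_i-\delta_i^\s)-k_{\omega i}(\omega_i-\omega_0)\notag\\
&\quad-k_{Ti}(T_{\mathrm Mi}-T^\s_{\mathrm Mi}).
\end{align}
\end{subequations}
The actual demand is not measured.

Fix $0<\underline r<\overline r$ and $0<\gamma<\pi$. For each generator fix a compact capability set $\mc B_i$ of values of $(v_i,\sigma_i,E_i')$, with $r_i\in[\underline r,\overline r]$ on $\mc B_i$. A solution of \eqref{eq:pf} is \emph{admissible} if
\begin{equation}\label{eq:lim}
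\underline r\le r_i\le\overline r,\quad|\theta_i-\theta_l|\le\gamma,\quad(v_i,\sigma_i,E'_i)\in\mc B_i
\end{equation}
at all buses, lines and generators, respectively.

\subsection{A Certificate That Involves Only One Line}
Write a relative voltage perturbation as
\[
\phi=\alpha+\jj\beta=\dd\ln v+\jj\,\dd\theta .
\]
Let $\kappa\ge0$. Let $m(r,\phi)$ be a positive definite quadratic form in $(\alpha,\beta)$ that is continuously differentiable in $r$. For real $\varrho$ and complex $\zeta=\zeta_1+\jj\zeta_2$, define
\begin{gather*}
m':=r\partial_rm,\qquad g=g_1+\jj g_2:=\tfrac12(\partial_\alpha m+\jj\,\partial_\beta m),\\
a:=1+\varrho\kappa,\qquad\eta:=\varrho-\kappa,\qquad\zeta_\varrho:=\zeta_1-\varrho\zeta_2,
\end{gather*}
and
\begin{align}
\mc C:={}&(m-2a\alpha^2-2\eta\alpha\beta)|\zeta|^2+\zeta_\varrho\big(m'\zeta_1-4\alpha\re(g^*\zeta)\big)\notag\\
&-a^{-1}\big|\zeta_\varrho g+\jj\eta\phi^*\zeta\big|^2.\label{eq:C}
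\end{align}

\begin{definition}
The pair $(\kappa,m)$ is a \emph{certificate for $\rho$} on an interval $\mc I\subset(0,\infty)$ if, for all $r\in\mc I$, all $\varrho\in[0,\rho]$, all nonzero $\phi,\zeta$, and both signs,
\begin{subequations}
\begin{gather}
\mc C>0,\label{eq:c1}\\
m+2\alpha\re\big[(1\pm\jj)(1-\jj\kappa)\phi^*\big]\ge0.\label{eq:c2}
\end{gather}
\end{subequations}
\end{definition}

Condition \eqref{eq:c1} handles lines, with $\zeta$ standing for the logarithmic derivative of the voltage along a line. Condition \eqref{eq:c2} handles shunts. Neither refers to a particular network.

\begin{theorem}\label{th:cert}
\emph{(a)} There is an absolute constant $c>0$ such that, for every $\rho<\rho_0$, the pair
\begin{equation}\label{eq:certA}
\kappa=\rho_0,\quad m=\tfrac92\alpha^2+2\tau^2+\big(54\alpha^2+24\alpha\tau+\tfrac{32}3\tau^2\big)\ln r,
\end{equation}
where $\tau:=\alpha+\beta/\sqrt2$, is a certificate on $|\ln r|\le c\sqrt{1-8\rho^2}$.

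\emph{(b)} With $Z:=(1.05/r)^4$, the pair
\begin{equation}\label{eq:certB}
\kappa=0,\qquad m=\frac{\alpha^2}{Z/2-0.44}+\frac{\beta^2}{2Z}
\end{equation}
is a certificate for $\rho=1/5$ on $[0.935,1.05]$.

In both cases $m\le17|\phi|^2$ on the stated interval.
\end{theorem}

The proof is in Appendix~\ref{app:cert}. The next assumption ties the limits and the machines to a certificate.

\begin{assumption}\label{as:mach}
The pair $(\kappa,m)$ is a certificate for $\rho$ on $[\underline r\cos(\gamma/2),\overline r]$. For each $i\in\mc G$ there is $\epsilon_i>0$ such that, on $\mc B_i$ and for all $\phi$,
\begin{equation}\label{eq:mach}
-\re\big[(1-\jj\kappa)\phi^*\dd\hat s_i\big]-m(r_i,\phi)\re\hat s_i\ge\epsilon_i|\phi|^2 .
\end{equation}
Here $\hat s_i:=s_{\mathrm Gi}-y_iv_i^2$, and $\dd\hat s_i$ is its variation under $\phi$ with $\delta_i$ and $E'_i$ fixed.
\end{assumption}

By Theorem~\ref{th:cert}(a), the first requirement can be met for every $\rho<\rho_0$ by limits that depend only on $\rho$. Since $0.95\cos10^\circ>0.935$, part (b) meets it for $\rho=1/5$ with $\underline r=0.95$, $\overline r=1.05$ and $\gamma=20^\circ$.

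Inequality \eqref{eq:mach} is a $2\times2$ test on one machine. If $x_{\mathrm q}=x'_{\mathrm d}$ and $y_i=0$, then $\dd s_{\mathrm G}=s_{\mathrm G}\phi^*-v^2\phi/x'_{\mathrm d}$. In that case \eqref{eq:mach} holds for both certificates whenever
\begin{equation}\label{eq:simple}
x'_{\mathrm d}\big(1.1|s_{\mathrm G}|+17\max\{Q_{\mathrm G},0\}\big)<v^2\quad\text{on }\mc B_i .
\end{equation}
Section~\ref{sec:cases} treats a salient machine.

\subsection{Stabilization Within the Limits}
Let $\xi_i:=(\delta_i,E'_i)$ and $f_i:=(P_{\mathrm Gi},I_{\mathrm di})$. The network enters \eqref{eq:gen} only through $f_i$. Let $L_i$ be $\sqrt{1+\kappa^2}$ times the maximum, over $\mc B_i$, of the spectral norm of
\[
\partial(Q_{\mathrm Gi},P_{\mathrm Gi},I_{\mathrm di})/\partial(\ln v_i,\theta_i,\delta_i,E'_i).
\]
Put $\pi_i:=\epsilon_i/L_i^2$ and choose any
\begin{equation}\label{eq:H}
H_i\ge L_i\sqrt{1+L_i^2/\epsilon_i^2}.
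\end{equation}
The following result, proved in Appendix~\ref{app:bound}, replaces the two standing assumptions of \cite{NT}.

\begin{proposition}\label{pr:bound}
Under Assumptions~\ref{as:net} and~\ref{as:mach}, the NDAE has index one at every admissible solution. There, every variation that satisfies the linearization of \eqref{eq:pf} at fixed demand obeys
\begin{equation}\label{eq:qb}
\sum_{i\in\mc G}\pi_i|\dd f_i|^2\le\sum_{i\in\mc G}\pi_iH_i^2|\dd\xi_i|^2 .
\end{equation}
\end{proposition}

We now define the gain, dropping the index $i$. With $h:=D/M$, choose
\begin{equation}\label{eq:mu}
\mu\ge\max\Big\{h,\ \sqrt{18H/M},\ 8H(x_{\mathrm d}-x'_{\mathrm d})/T'_{\mathrm{d0}}\Big\}
\end{equation}
and set
\begin{equation}\label{eq:gain}
\begin{aligned}
k_\delta&=MT_{\mathrm{CH}}\mu^3,\qquad k_T=T_{\mathrm{CH}}(3\mu-h)-1,\\
k_\omega&=MT_{\mathrm{CH}}(3\mu^2-3\mu h+h^2)-1/R_{\mathrm D},\\
k_E&=\mu T'_{\mathrm{d0}}-1 .
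\end{aligned}
\end{equation}
For a deviation $(\tilde\delta,\tilde\omega,\tilde E,\tilde T)$ of a machine's state, define
\begin{equation}\label{eq:z}
\m z:=\Big(\tilde\delta,\ \ \tilde\delta+\frac{\tilde\omega}\mu,\ \ \tilde\delta+\frac{2\tilde\omega}\mu+\frac{\tilde T-D\tilde\omega}{M\mu^2},\ \ \tilde E\Big).
\end{equation}
Finally, let $\bar f_i>0$ bound the diameter of $f_i(\mc B_i)$. Put $\Delta_i:=\bar f_i/(2H_i)$ and $\underline\mu:=\min_i\mu_i$.

\begin{theorem}\label{th:main}
Apply \eqref{eq:law} with the gains \eqref{eq:gain}. On every network that satisfies Assumptions~\ref{as:net} and~\ref{as:mach}, the following hold.

\emph{(a)} Every admissible closed-loop equilibrium is locally exponentially stable.

\emph{(b)} Under constant demand, every trajectory that remains admissible converges to an admissible equilibrium, at which $\omega_i=\omega_0$ for all $i$. The exponential rate is at least $\underline\mu/8$.

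\emph{(c)} Let the schedule be admissible, and let $\mc Q$ be a compact set of demands with all $Q_{\mathrm Di}\ge0$. Suppose that \eqref{eq:pf} has an admissible solution branch, continuous in $(\m\xi,\m q)$, for all $\m q\in\mc Q$ and all $\m\xi$ with $|\xi_i-\xi_i^\s|\le\Delta_i$. Let $\m z_i$ measure the deviation from the schedule. Then, for every piecewise continuous $\m q(t)\in\mc Q$, a trajectory on this branch that starts with all $|\m z_i|\le\Delta_i$ exists for all time, keeps these bounds and remains admissible. Any two such trajectories with the same $\m q(\cdot)$ approach each other at rate at least $\underline\mu/8$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The gain of machine $i$ depends only on its own constants and on $\mc B_i$, $\epsilon_i$ and $\kappa$. The extra hypothesis in part (c) is a static power flow condition. Its tolerance $\Delta_i$ can be made as small as desired by increasing $H_i$, and it puts no bound on how fast the demand varies.

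\subsection{Failure at and Above the Critical Ratio}
For the converse we allow any linear controller of the form
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\dot{\m x}_c&=\m A_c\m x_c+\m B_c(\m x_d-\m x_d^\s)+\m B'_c(\m x_a-\m x_a^\s),\\
\m u&=\m u^\s+\m C_c\m x_c+\m K(\m x_d-\m x_d^\s).
\end{aligned}
\end{equation}
It may have any finite order and may be designed for the network at hand. Its matrices must not depend on the operating point.

\begin{theorem}\label{th:conv}
Let $d,\gamma,\varepsilon>0$. Suppose that $\rho\ge\rho_0$, or that $\rho<\rho_0$ is sufficiently close to $\rho_0$ and $d\ge\sqrt{1-8\rho^2}$. Then there is a shunt-free chain network, with $R/X=\rho$ on all lines and one machine with $x_{\mathrm q}=x'_{\mathrm d}$, that has a continuous family of operating points $\vartheta\in[0,\vartheta^\circ]$ with the following properties.

\emph{(a)} All these points have $Q_{\mathrm Di}\ge0$, $v_i\in[e^{-d},1]$, line angles at most $\gamma$, and $x'_{\mathrm d}|s_{\mathrm G}|\le\varepsilon v^2$ at the machine. If $\rho>\rho_0$, all voltage magnitudes equal $1$.

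\emph{(b)} The NDAE has index one for $\vartheta<\vartheta^\circ$, but not at $\vartheta^\circ$.

\emph{(c)} Under any controller \eqref{eq:ctrl}, the scheduled equilibrium $\vartheta$ is unstable for all $\vartheta<\vartheta^\circ$ close enough to $\vartheta^\circ$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. For small $\varepsilon$ the machine satisfies \eqref{eq:simple} with room to spare, so the failure is caused by the lines. Scaling all voltages moves the example into any band of logarithmic width $d$.

Together, Theorems~\ref{th:cert}--\ref{th:conv} show that limits of the form \eqref{eq:lim} can guarantee a network-independent gain if and only if $\rho<1/\sqrt8$. As $\rho\uparrow\rho_0$, the widest usable voltage band has order $\sqrt{1-8\rho^2}$.

\subsection{Implementation}
Select a certificate that covers the lines and the limits. At each generator, check \eqref{eq:mach} and evaluate \eqref{eq:H}, \eqref{eq:mu} and \eqref{eq:gain} once. At each dispatch interval, update only the set-points in \eqref{eq:law}. Adding or removing lines or machines requires no retuning, provided that the two assumptions remain valid with the same $\mc B_i$ and $\epsilon_i$.

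\begin{remark}
As in \cite{NT}, the law needs a common time reference for the rotor angles, and the inputs are unconstrained. The bound \eqref{eq:mu} is a worst-case estimate and can give large gains. The constant $c$ in Theorem~\ref{th:cert} has not been evaluated, and the band in \eqref{eq:certB} has not been optimized.
\end{remark}

\section{Analytical Case Studies}\label{sec:cases}
\subsection{A Salient Machine in a Network With $X/R\ge5$}
Take the certificate \eqref{eq:certB} with $w_i=1$ and $y_i=0$. By \eqref{eq:stator}, the left side of \eqref{eq:mach} is the quadratic form with entries
\begin{align*}
N_{11}&=v^2\Big(\frac{\cos^2\sigma}{x'_{\mathrm d}}+\frac{\sin^2\sigma}{x_{\mathrm q}}\Big)-Q_{\mathrm G}-\frac{Q_{\mathrm G}}{Z/2-0.44},\\
N_{22}&=v^2\Big(\frac{\sin^2\sigma}{x'_{\mathrm d}}+\frac{\cos^2\sigma}{x_{\mathrm q}}\Big)+Q_{\mathrm G}-\frac{Q_{\mathrm G}}{2Z},\\
N_{12}&=v^2\Big(\frac1{x'_{\mathrm d}}-\frac1{x_{\mathrm q}}\Big)\sin\sigma\cos\sigma-P_{\mathrm G}.
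\end{align*}
Let $x'_{\mathrm d}=0.3$, $x_{\mathrm q}=1.7$, $v=1$, $P_{\mathrm G}=0.85$ and $Q_{\mathrm G}=0.2$ per unit. Then $\tan\sigma=1.445/1.34$, and $(N_{11},N_{12},N_{22})\approx(0.465,0.519,2.182)$. The smaller eigenvalue is about $0.32$, so \eqref{eq:mach} holds with $\epsilon_i=0.3$ near this point. The reactive output allowed by the test decreases toward the top of the band.

\subsection{A Singular Point With a Flat Voltage Profile}
Take $\rho=1/2$ and a maximal line angle $\bar\vartheta=15^\circ$ in the construction of Appendix~\ref{app:conv}. With equal voltage magnitudes, criterion \eqref{eq:crit} becomes
\[
\frac{2\cos\bar\vartheta-1}{\sqrt{1-\tan^2(\bar\vartheta/2)/\rho^2}}<\cos\frac\pi n .
\]
The left side is about $0.966$, and $\cos(\pi/13)\approx0.971$. Hence a $14$-bus chain meets the impasse surface with every voltage at $1$ per unit and every line angle below $15^\circ$. Its line impedances span a factor of about $650$. Such examples show that local limits are insufficient. They do not show that a given network with more resistive lines is unsafe.

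\subsection{On the Sparsity of the Gain}
The bound \eqref{eq:qb} is diagonal in the machines and contains no algebraic state. The linear part of each machine also splits into the block $E'_i$ and the block $(\delta_i,\omega_i,T_{\mathrm Mi})$. Each block can therefore be stabilized separately, which gives exactly the pattern reported in \cite{NT}. Theorem~\ref{th:conv} shows that neither communication nor controller dynamics of the form \eqref{eq:ctrl} can raise the critical ratio.

\section{Summary and Future Directions}\label{sec:summary}
Under nonnegative reactive demand and local conditions on machines and shunts, voltage and angle limits can certify one decentralized LRFC gain for all networks exactly when the lower bound on $X/R$ exceeds $2\sqrt2$. The gain is explicit, and for $X/R\ge5$ the limits have a size used in practice.

Three questions remain: \emph{(i)} the exact widest band for each $\rho<\rho_0$; \emph{(ii)} the smallest sufficient gain, and the effect of actuator limits; and \emph{(iii)} how reactive support from inverters moves the critical ratio.

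\appendices
\section{Proof of Theorem~\ref{th:cert}}\label{app:cert}
For a complex variable $\Pi$, define
\begin{align}
e:={}&a\big(|\Pi|^2-2\alpha^2|\zeta|^2\big)+2\eta\big(\im(\phi\zeta^*\Pi)-\alpha\beta|\zeta|^2\big)\notag\\
&+m|\zeta|^2+\zeta_\varrho\big(m'\zeta_1+2\re[g^*(\Pi-2\alpha\zeta)]\big).\label{eq:e}
\end{align}
Completing the square gives
\begin{equation}\label{eq:sq}
e=a\big|\Pi+a^{-1}(\zeta_\varrho g+\jj\eta\phi^*\zeta)\big|^2+\mc C .
\end{equation}
Since $e$ is affine in $\varrho$, the function $\mc C=\min_\Pi e$ is concave in $\varrho$ wherever $a>0$.

Write $\mc C=c_{11}\zeta_1^2+2c_{12}\zeta_1\zeta_2+c_{22}\zeta_2^2$, and put
\begin{gather*}
n_0:=m-2a\alpha^2-2\eta\alpha\beta,\\
\m p:=(g_1+\eta\beta,\ g_2+\eta\alpha),\quad\m p':=(\varrho g_1+\eta\alpha,\ \varrho g_2-\eta\beta).
\end{gather*}
Expanding \eqref{eq:C} gives
\begin{equation}\label{eq:cij}
\begin{aligned}
c_{11}&=n_0+m'-4\alpha g_1-|\m p|^2/a,\\
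c_{22}&=n_0+4\varrho\alpha g_2-|\m p'|^2/a,\\
2c_{12}&=-\varrho m'+4\alpha(\varrho g_1-g_2)+2\,\m p\cdot\m p'/a .
\end{aligned}
\end{equation}

\noindent\textbf{\textit{(a):}} Let $\ell:=\ln r$. At $\ell=0$ we have
\begin{gather*}
\beta=\sqrt2(\tau-\alpha),\qquad g_1=\tfrac92\alpha+2\tau,\qquad g_2=\sqrt2\,\tau,\\
m'=54\alpha^2+24\alpha\tau+\tfrac{32}3\tau^2 .
\end{gather*}

\emph{Lines with $\varrho=\rho_0$.} Here $a=9/8$ and $\eta=0$. At $\ell=0$, \eqref{eq:cij} gives $c_{12}=0$ and
\begin{equation}\label{eq:top}
\mc C=\tfrac{81}4(\alpha\zeta_1)^2+\tfrac{22}3(\tau\zeta_1)^2+\tfrac43(\tau\zeta_2)^2 .
\end{equation}
For general $\ell$, $\mc C$ is a quadratic form in $(\alpha\zeta_1,\tau\zeta_1,\alpha\zeta_2,\tau\zeta_2)$ whose coefficients are polynomials in $\ell$. The coefficient of $(\alpha\zeta_2)^2$ is the value of $c_{22}$ at $(\alpha,\tau)=(1,0)$. At that point $m=\frac92+54\ell$, $g_1=\frac92+66\ell$ and $g_2=6\sqrt2\,\ell$. The coefficient is therefore
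\[
m-\tfrac94+\sqrt2\,g_2-\tfrac19|g|^2=-492\ell^2 .
\]
All other coefficients differ from those in \eqref{eq:top} by $O(\ell)$. Completing squares in the three variables of \eqref{eq:top} shows that, for small $|\ell|$ and an absolute constant $C_0$,
\begin{equation}\label{eq:lowA}
\mc C|_{\varrho=\rho_0}\ge-C_0\ell^2|\phi|^2|\zeta|^2 .
\end{equation}

\emph{Lines with $\varrho=0$.} Here $a=1$ and $\eta=-\rho_0$. At $\ell=0$,
\begin{align*}
c_{11}&=\tfrac{99}8\alpha^2+3\alpha\tau+\tfrac{101}{12}\tau^2,\\
c_{22}&=\tfrac98\alpha^2+\tfrac32\alpha\tau+\tfrac74\tau^2,\\
c_{12}&=-\rho_0\big(\tfrac92\alpha^2+12\alpha\tau-2\tau^2\big).
\end{align*}
Let $(X_1,X_2,X_3,X_4):=(\alpha\zeta_1/\rho_0,\tau\zeta_1/\rho_0,\alpha\zeta_2,\tau\zeta_2)$. Using $X_1X_4=X_2X_3$, we obtain
\begin{align*}
8\mc C={}&\big(3X_3-\tfrac32X_1-X_2+2X_4\big)^2+\tfrac{81}8X_1^2+\tfrac{89}{12}X_2^2\\
&-12X_1X_4+8X_2X_4+10X_4^2 .
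\end{align*}
This form is positive definite because $36\cdot\frac8{81}+16\cdot\frac{12}{89}<10$. By continuity, for small $|\ell|$ and an absolute constant $c_0>0$,
\begin{equation}\label{eq:lowB}
\mc C|_{\varrho=0}\ge c_0|\phi|^2|\zeta|^2 .
\end{equation}

\emph{Intermediate lines.} For $0\le\varrho\le\rho<\rho_0$ we have $1-\varrho/\rho_0\ge(1-8\rho^2)/2$. Concavity in $\varrho$, with \eqref{eq:lowA} and \eqref{eq:lowB}, yields
\[
\mc C\ge\big(\tfrac12c_0(1-8\rho^2)-C_0\ell^2\big)|\phi|^2|\zeta|^2 .
\]
This proves \eqref{eq:c1} if $c$ is small enough.

At $\ell=0$, the left side of \eqref{eq:c2} equals
\[
\tfrac{15}2\alpha^2-\alpha\tau+2\tau^2\pm\sqrt2\big(2\alpha\tau-\tfrac32\alpha^2\big),
\]
which is positive definite for both signs. Also, $m$ is positive definite with trace $15/2$. After decreasing $c$, condition \eqref{eq:c2} and the bounds $0<m\le17|\phi|^2$ hold on the whole interval.

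\noindent\textbf{\textit{(b):}} On the given interval, $Z\in[1,1.6]$. Put $p_1:=Z/2-0.44$ and $p_2:=2Z$. We use $g$ in place of $\phi$ as the free variable:
\begin{gather*}
\alpha=p_1g_1,\qquad\beta=p_2g_2,\\
m=p_1g_1^2+p_2g_2^2,\qquad m'=2Zg_1^2+8Zg_2^2 .
\end{gather*}
For fixed $g$, these four quantities are affine in $Z$. We have $a=1$ and $\eta=\varrho$, so the part of $\mc C$ that is quadratic in $Z$ comes from
\[
-\big[(1+\varrho^2)\alpha^2+(\alpha+\varrho\beta)^2\big]|\zeta|^2 .
\]
Thus $\mc C$ is concave in $Z$. It is also concave in $\varrho$, and it is unchanged by $(\varrho,\phi,\zeta)\mapsto(-\varrho,\phi^*,\zeta^*)$. It therefore suffices to check $\varrho=1/5$ at $Z=1$ and $Z=1.6$.

By \eqref{eq:cij}, $\mc C$ is the quadratic form in $(g_1\zeta_1,g_2\zeta_1,g_1\zeta_2,g_2\zeta_2)$ whose symmetric matrix has $C_{23}=0$ and the following entries.
\begin{center}\footnotesize
\begin{tabular}{llrr}
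\hline
Entry&Formula&$Z=1$&$Z=1.6$\\\hline
$C_{11}$&$2Z-1-3p_1-(2+\varrho^2)p_1^2$&$0.812656$&$0.855616$\\
$C_{22}$&$8Z-1+p_2-\varrho^2p_2^2$&$8.84$&$14.5904$\\
$C_{33}$&$p_1-2p_1^2-\varrho^2(1+p_1)^2$&$0.007856$&$0.026816$\\
$C_{44}$&$p_2-\varrho^2(1-p_2)^2$&$1.96$&$3.0064$\\
$C_{12}$&$-\varrho(p_1p_2+p_1+p_2)$&$-0.436$&$-0.9424$\\
$C_{13}$&$\varrho(3p_1+1-Z)$&$0.036$&$0.096$\\
$C_{14}$&$-2p_1+\varrho^2(p_1+p_2)$&$-0.0376$&$-0.5776$\\
$C_{24}$&$\varrho(1-p_2-4Z)$&$-1$&$-1.72$\\
$C_{34}$&$\varrho p_1(2-p_2)$&$0$&$-0.0864$\\\hline
\end{tabular}
\end{center}
The listed values are exact. Eliminate the variables in the order $3,2,1,4$. The first two pivots are $C_{33}$ and $C_{22}$. The last two exceed $0.62$ and $1.83$ at $Z=1$, and exceed $0.45$ and $2.20$ at $Z=1.6$. Both matrices are positive definite, which proves \eqref{eq:c1}.

The left side of \eqref{eq:c2} is $(2+1/p_1)\alpha^2\pm2\alpha\beta+\beta^2/p_2$. It is nonnegative because $p_1\le0.36$ and $p_2\le3.2$ give $(2+1/p_1)/p_2>1$. Finally, $p_1\ge0.06$ and $p_2\ge2$ give $m\le17|\phi|^2$.\hfill$\blacksquare$

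\section{Proof of Proposition~\ref{pr:bound}}\label{app:bound}
We first turn the certificate into an inequality for a whole line. Write $m_i:=m(r_i,\phi_i)$.

\begin{lemma}\label{le:line}
At an admissible solution, every line $\{i,l\}$ and all $\phi_i,\phi_l$ satisfy
\[
W_{il}:=\re\big[(1-\jj\kappa)(\phi_i^*\dd s_{il}+\phi_l^*\dd s_{li})+m_is_{il}+m_ls_{li}\big]\ge0 .
\]
Equality implies $\phi_i=\phi_l$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, let $V(t)$ and $U(t)$ be the affine functions that run from $V_i$ to $V_l$ and from $V_i\phi_i$ to $V_l\phi_l$. Dots denote derivatives in $t$. Put $r:=|V|$. Then $r\le\overline r$, and projection on the bisector of $V_i$ and $V_l$ gives $r\ge\underline r\cos(\gamma/2)$. The certificate therefore applies at every $t$.

Define $\phi:=U/V$, $\zeta:=\dot V/V$, $\Pi:=\dot\phi+2\alpha\zeta$ and $\psi:=V^*\dot V$. With $b=b_{il}$ and $\varrho=\varrho_{il}$,
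\[
s_{il}=-b(1+\jj\varrho)\psi(0),\qquad s_{li}=b(1+\jj\varrho)\psi(1).
\]
The variation of $\psi$ is $\dd\psi=U^*\dot V+V^*\dot U$. Since $\ddot V=\ddot U=0$,
\begin{gather*}
\psi=r^2\zeta,\qquad\dot\psi=r^2|\zeta|^2,\qquad\dd\psi=r^2\Pi,\\
\tfrac{d}{dt}\dd\psi=2\re(\dot V^*\dot U)=2r^2\big(\re(\zeta^*\Pi)-\alpha|\zeta|^2\big).
\end{gather*}
Substituting $\dot\phi=\Pi-2\alpha\zeta$ gives
\begin{align*}
r^{-2}\tfrac{d}{dt}(\phi^*\dd\psi)={}&|\Pi|^2-2\alpha^2|\zeta|^2\\
&-2\jj\big(\im(\phi\zeta^*\Pi)-\alpha\beta|\zeta|^2\big),\\
r^{-2}\tfrac{d}{dt}(m\psi)={}&m|\zeta|^2+\zeta\big(m'\zeta_1+2\re(g^*\dot\phi)\big).
\end{align*}
Because $(1+\jj\varrho)(1-\jj\kappa)=a+\jj\eta$, comparison with \eqref{eq:e} shows that
\begin{align*}
W_{il}&=b\re\Big[(1+\jj\varrho)\big((1-\jj\kappa)\phi^*\dd\psi+m\psi\big)\Big]_{t=0}^{t=1}\\
&=b\int_0^1r^2e\,dt .
\end{align*}
By \eqref{eq:sq} and \eqref{eq:c1}, $e\ge0$. If $W_{il}=0$, then $\mc C=0$ for all $t$, so $\phi\zeta=0$. The square in \eqref{eq:sq} then forces $\Pi=0$, and hence $\dot\phi=0$.
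\end{proof}

Now let $(\phi_i)$ and $(\dd\xi_i)$ satisfy $\dd F_i=0$ for all $i$. Since also $F_i=0$,
\[
\sum_{i\in\mc N}\re\big[(1-\jj\kappa)\phi_i^*\dd F_i+m_iF_i\big]=0 .
\]
By \eqref{eq:F}, this sum splits into the following terms.
\begin{itemize}
\item Each line contributes $W_{il}\ge0$.
\item Each demand contributes $m_iQ_{\mathrm Di}\ge0$.
\item Each bus $i\notin\mc G$ contributes
\[
v_i^2\re\big[y_i\big(m_i+2\alpha_i(1-\jj\kappa)\phi_i^*\big)\big].
\]
This is nonnegative by \eqref{eq:c2}, because $y_i$ is a nonnegative combination of $1+\jj$ and $1-\jj$.
\item Each generator contributes the left side of \eqref{eq:mach}, plus a term due to $\dd\xi_i$ of modulus at most $L_i|\phi_i||\dd\xi_i|$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:key}
\sum_{\text{lines}}W_{il}+\sum_{i\in\mc G}\epsilon_i|\phi_i|^2\le\sum_{i\in\mc G}L_i|\phi_i||\dd\xi_i| .
\end{equation}

If $\dd\m\xi=\m0$, then $\ph_i=0$ at all generators and every $W_{il}$ vanishes. Lemma~\ref{le:line} and connectivity give $\phi_i=0$ everywhere. The algebraic Jacobian is therefore nonsingular.

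In general, \eqref{eq:key} and Young's inequality give
\[
\sum_{i\in\mc G}\epsilon_i|\phi_i|^2\le\sum_{i\in\mc G}\frac{L_i^2}{\epsilon_i}|\dd\xi_i|^2 .
\]
Moreover, $|\dd f_i|^2\le L_i^2(|\phi_i|^2+|\dd\xi_i|^2)$. Multiplying by $\pi_i$ and summing yields
\[
\sum_{i\in\mc G}\pi_i|\dd f_i|^2\le\sum_{i\in\mc G}\Big(\epsilon_i+\frac{L_i^2}{\epsilon_i}\Big)|\dd\xi_i|^2 ,
\]
which implies \eqref{eq:qb} by \eqref{eq:H}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
The closed-loop equations of a machine are affine in its state and in $f_i$. Hence variations, time derivatives and differences of solutions all satisfy the same linear equation. In the coordinates \eqref{eq:z}, with $\tilde f=(\tilde P,\tilde I)$, the gains \eqref{eq:gain} give
\begin{align*}
\dot z_1&=\mu(z_2-z_1),\\
\dot z_2&=\mu(z_3-z_2)-\tilde P/(M\mu),\\
\dot z_3&=-\mu z_3-(2-h/\mu)\tilde P/(M\mu),\\
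\dot z_4&=-\mu z_4-(x_{\mathrm d}-x'_{\mathrm d})\tilde I/T'_{\mathrm{d0}} .
\end{align*}
We have $z_1z_2+z_2z_3\le|\m z|^2/\sqrt2$. By \eqref{eq:mu} and $8\sqrt5<18$, the matrix multiplying $\tilde f$ has norm at most $\mu/(8H)$. Therefore
\begin{equation}\label{eq:one}
\frac1{2\mu}\frac{d}{dt}|\m z|^2\le-\Big(1-\frac1{\sqrt2}\Big)|\m z|^2+\frac{|\m z||\tilde f|}{8H}.
\end{equation}
Since $1-1/\sqrt2>1/4$, it follows that
\[
\frac1\mu\frac{d}{dt}|\m z|^2\le-\frac38|\m z|^2+\frac{|\tilde f|^2}{8H^2}.
\]
Let $\mc V:=\sum_i\pi_iH_i^2|\m z_i|^2/\mu_i$, and note that $|\tilde\xi_i|\le|\m z_i|$. Whenever $(\tilde{\m f},\tilde{\m\xi})$ satisfies \eqref{eq:qb}, we obtain
\begin{equation}\label{eq:V}
\dot{\mc V}\le-\tfrac14\sum_i\pi_iH_i^2|\m z_i|^2\le-\tfrac14\underline\mu\,\mc V .
\end{equation}

\noindent\textbf{\textit{(a):}} By Proposition~\ref{pr:bound}, the NDAE reduces to a smooth ordinary differential equation near the equilibrium. Its linearization satisfies \eqref{eq:V} and is therefore Hurwitz.

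\noindent\textbf{\textit{(b):}} Under constant demand, $(\dot{\m x}_d,\dot{\m x}_a)$ satisfies the linearized algebraic equations. Thus \eqref{eq:V} applies to it, and $|\dot{\m x}_d(t)|=O(e^{-\underline\mu t/8})$.

The algebraic Jacobian depends only on the voltage magnitudes, the line angles, and the $\sigma_i$ and $E'_i$. Over the admissible solutions for the given demand, these range over a compact set on which the Jacobian is nonsingular. Hence $|\dot{\m x}_a|\le C|\dot{\m x}_d|$ for some constant $C$. Both states converge at the stated rate. The limit is an admissible equilibrium, and $\dot\delta_i=0$ there gives $\omega_i=\omega_0$.

\noindent\textbf{\textit{(c):}} By continuity and the implicit function theorem, the branch is smooth in $\m\xi$. Its derivative is bounded on its compact domain. The reduced vector field is thus Lipschitz in $\m x_d$, uniformly in $\m q$.

Apply \eqref{eq:one} to the deviation from the schedule, for which $|\tilde f_i|\le\bar f_i=2H_i\Delta_i$. The right side is negative when $|\m z_i|=\Delta_i$. The compact set on which all $|\m z_i|\le\Delta_i$ is therefore forward invariant. This gives global existence and admissibility.

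Finally, consider two such trajectories at the same time $t$. The segment between their values of $\m\xi$ lies in the convex domain of the branch. Integrating \eqref{eq:qb} along it and using Jensen's inequality shows that their difference satisfies \eqref{eq:qb}. Now \eqref{eq:V} gives the convergence of the dynamic states, and the Lipschitz property of the branch gives that of the algebraic states.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}
The proof has four steps. We construct the chain, show that its Hessian loses definiteness, choose the parameters, and attach the machine.

\noindent\textbf{\textit{Step 1: The chain.}} Number the buses $0,\dots,n$. Line $k$ joins buses $k$ and $k+1$ and has weight $b_k$. For a small $\nu\ge0$, prescribe
\[
V_k=e^{k(-\nu+\jj)\vartheta},\qquad0\le\vartheta\le\bar\vartheta .
\]
Let $\varphi(\vartheta):=e^{\nu\vartheta}(\cos\vartheta+\rho\sin\vartheta)-1$. By \eqref{eq:F},
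\[
\re s_{k,k+1}=-b_kr_k^2\varphi(-\vartheta),\quad\re s_{k,k-1}=-b_{k-1}r_k^2\varphi(\vartheta).
\]
The function $\chi(\vartheta):=-\varphi(\vartheta)/\varphi(-\vartheta)$ is analytic near zero, and
\[
\ln\chi(\vartheta)=-\lambda\vartheta+O(\vartheta^3),\qquad\lambda:=\frac{1-2\nu\rho-\nu^2}{\rho+\nu}>0 .
\]
For small $\bar\vartheta$, the function $\chi$ is decreasing and $\varphi(-\vartheta)<0<\varphi(\vartheta)$ on $(0,\bar\vartheta]$.

Put $\bar\chi:=\chi(\bar\vartheta)$ and $b_k:=b_0\bar\chi^k$. Define the demands at buses $1,\dots,n$ by \eqref{eq:F}. For $0<k<n$,
\[
Q_{\mathrm Dk}=-b_{k-1}r_k^2\varphi(-\vartheta)\big(\chi(\vartheta)-\bar\chi\big)\ge0 ,
\]
and $Q_{\mathrm Dn}=b_{n-1}r_n^2\varphi(\vartheta)\ge0$.

Place the machine at bus $0$, with $\delta=0$ and $E'=1+x'_{\mathrm d}Q_{\mathrm G}$, where $Q_{\mathrm G}:=-b_0\varphi(-\vartheta)\ge0$. Then $P_{\mathrm G}=0$. Take $Q_{\mathrm D0}=0$ and choose $P_{\mathrm D0}$ to balance that bus. Choose the remaining states and the scheduled inputs so that \eqref{eq:gen} is at rest. A small $b_0$ ensures $x'_{\mathrm d}|s_{\mathrm G}|\le\varepsilon$.

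\noindent\textbf{\textit{Step 2: Loss of definiteness.}} The real and imaginary parts of $\sum_ls_{kl}/(1+\jj\rho)$ form the gradient of $\frac12\sum_kb_k|V_k-V_{k+1}|^2$ with respect to $(\ln v_k,\theta_k)$. Put $A_k:=\alpha_k+\alpha_{k+1}$ and $B_k:=\beta_{k+1}-\beta_k$. The Hessian form is
\begin{align*}
\sum_kb_k\Big[&2r_k^2\alpha_k^2+2r_{k+1}^2\alpha_{k+1}^2\\
&+r_kr_{k+1}\big((B_k^2-A_k^2)\cos\vartheta+2A_kB_k\sin\vartheta\big)\Big].
\end{align*}
On a chain the $B_k$ are independent. Minimizing over them, as in \cite{DLC}, leaves the tridiagonal form
\[
\mc H_\vartheta(\m\alpha)=\sum_kb_k\Big[2r_k^2\alpha_k^2+2r_{k+1}^2\alpha_{k+1}^2-\frac{r_kr_{k+1}A_k^2}{\cos\vartheta}\Big].
\]
At $\vartheta=0$ it equals $\sum_kb_k(\alpha_k-\alpha_{k+1})^2$, which is positive definite on $\{\alpha_0=0\}$.

At $\vartheta=\bar\vartheta$, test it with $\alpha_k=\bar\chi^{-k/2}r_k^{-1}a_k$, where $a_k:=\sin(\pi k/n)$. We have $a_0=a_n=0$ and $\sum a_ka_{k+1}=\cos(\pi/n)\sum a_k^2$. The form is therefore negative on this vector exactly when
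\begin{align}
&\bar\chi^{1/2}\big(2\cos\bar\vartheta-e^{-\nu\bar\vartheta}\big)+\bar\chi^{-1/2}\big(2\cos\bar\vartheta-e^{\nu\bar\vartheta}\big)\notag\\
&\qquad<2\cos(\pi/n).\label{eq:crit}
\end{align}
The left side equals $2-\Gamma\bar\vartheta^2+O(\bar\vartheta^4)$, where
\[
\Gamma:=2+\nu^2+\nu\lambda-\lambda^2/4 .
\]
If $\Gamma>0$, take $\bar\vartheta:=4/(n\sqrt\Gamma)$. Since $16>\pi^2$, inequality \eqref{eq:crit} holds for all large $n$. For such $n$ we also have $\bar\vartheta\le\gamma$, and all voltages lie in $[e^{-4\nu/\sqrt\Gamma},1]$.

\noindent\textbf{\textit{Step 3: Choice of $\nu$.}} If $\rho>\rho_0$, take $\nu=0$. Then $\Gamma=2-1/(4\rho^2)>0$, and all voltage magnitudes equal $1$.

Otherwise put $\varsigma:=1-8\rho^2$. At $(\nu,\rho)=(0,\rho_0)$ we have $\lambda=2\sqrt2$ and $\partial_\nu\lambda=-10$. Hence
\[
\Gamma=12\sqrt2\,\nu-2\varsigma+O(\nu^2+\varsigma^2).
\]
If $\varsigma=0$, then $\Gamma>0$ for small $\nu>0$, and $4\nu/\sqrt\Gamma\to0$ as $\nu\downarrow0$. If $\varsigma>0$ is small, take $\nu=\varsigma/4$. Then $\Gamma>2\varsigma$, so $4\nu/\sqrt\Gamma<\sqrt\varsigma\le d$. This proves part (a).

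\noindent\textbf{\textit{Step 4: Singularity and instability.}} Let $\vartheta^*\in(0,\bar\vartheta)$ be the first value at which $\mc H_\vartheta$ is singular on $\{\alpha_0=0\}$. For $\vartheta<\vartheta^*$, define
\[
S(\vartheta):=\min\{\mc H_\vartheta(\m\alpha):\alpha_0=1\}.
\]
This function is continuous, and $S(0)=0$.

All entries next to the diagonal of $\mc H_{\vartheta^*}$ are nonzero. A nonzero null vector $\m\alpha^\circ$ of the restricted form must therefore have $\alpha_1^\circ\ne0$. It follows that $\mc H_{\vartheta^*}$ is a nonconstant affine function along the line $(1,0,\dots,0)+t\m\alpha^\circ$. Thus $S(\vartheta)\to-\infty$ as $\vartheta\uparrow\vartheta^*$.

For $\vartheta<\vartheta^*$, the linearized equations at buses $1,\dots,n$ have a unique solution for each $\phi_0$. The Schur complement of the Hessian is $S\alpha_0^2$, so $\dd s_{01}=(1+\jj\rho)S\alpha_0$. By \eqref{eq:stator}, the two remaining equations, at bus $0$, are
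\begin{align*}
\big(1+x'_{\mathrm d}(S-Q_{\mathrm G})\big)\alpha_0&=\dd E',\\
x'_{\mathrm d}\rho S\alpha_0+E'\beta_0&=E'\,\dd\delta .
\end{align*}
The factor $J(\vartheta):=1+x'_{\mathrm d}(S-Q_{\mathrm G})$ equals $1$ at zero and tends to $-\infty$ at $\vartheta^*$. Let $\vartheta^\circ$ be its first zero. Since $E'>0$, the algebraic Jacobian is nonsingular for $\vartheta<\vartheta^\circ$ and singular at $\vartheta^\circ$. This proves part (b).

For $\vartheta<\vartheta^\circ$, close the loop with \eqref{eq:ctrl}, eliminate $\m x_a$, and linearize at the schedule. The algebraic state depends only on $(\delta,E')$. Hence every diagonal entry of the state matrix is independent of $\vartheta$, except the one belonging to $E'$. At $\sigma=0$ and $v_0=1$ we have $\dd(v_0\cos\sigma)=\alpha_0=\dd E'/J$. The trace is therefore
\[
\text{constant}+\frac{x_{\mathrm d}-x'_{\mathrm d}}{x'_{\mathrm d}T'_{\mathrm{d0}}\,J(\vartheta)} ,
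\]
which tends to $+\infty$ as $\vartheta\uparrow\vartheta^\circ$. This is the singularity-induced divergence described in \cite{VSZ}. Some eigenvalue then has positive real part, which proves part (c).\hfill$\blacksquare$

\end{document}
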